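\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{S}
\newcommand{\F}{\mathrm{F}}

\begin{document}

\title{A Short Proof of Optimal von Neumann Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Gao, and Wang (2026) gave an estimator for the von Neumann entropy of a $d$-dimensional state $\rho$ with additive error $\varepsilon$ and optimal sample complexity
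\[
\Theta\!\left(\frac{d^2}{\varepsilon\log^2(d)(1+\varepsilon\log^2(d))}+\frac{\log^2(d)}{\varepsilon^2}\right).
\]
We give a short, self-contained proof of their theorem. When the number of samples is Poisson with mean $n$, the unbiased estimator of $\tr p(\rho)$ has exactly the same variance as $\tr p(\rho+\sqrt{\rho/n}\,Z)$, where $Z$ is a complex Gaussian matrix. We bound this variance using the resolvent identity and the inequality $\abs{\sin k\theta}\le\min\{1,k\abs{\sin\theta}\}$. The proof needs no Hoeffding decomposition, no enumeration of cycles, and no derivative of $p$ beyond the first.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

The Shannon entropy of a distribution on $d$ points can be estimated with fewer samples than it takes to learn the distribution. For additive error $\varepsilon$, the optimal number is $\Theta(\frac{d}{\varepsilon\log(d)}+\frac{\log^2(d)}{\varepsilon^2})$, and it is attained by polynomial approximation \cite{JVHW15,WY16}.

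The corresponding problem for the von Neumann entropy
\[
\Ent(\rho)=-\tr(\rho\log(\rho))
\]
was settled much later. The plug-in estimator based on weak Schur sampling uses $O(\frac{d^2}{\varepsilon}+\frac{\log^2(d)}{\varepsilon^2})$ samples \cite{BMW16} (see \cite[Theorem~1.27]{OW17}), and it needs $\Omega(d^2/\varepsilon)$ of them \cite{AISW20}. In 2026, nearly quadratic lower bounds for all estimators were proved in \cite{FOW26,Wan26}, and Chen, Gao, and Wang \cite{CGW26a} matched the bound of \cite{Wan26}. Their estimator measures an unbiased observable for $\tr p(\rho)$, where $p$ is a polynomial of degree about $\sqrt{d/\varepsilon}$. Its bias is easy to bound, and almost all of their proof is devoted to one question:
\[
\textit{Why does an estimator of such high degree have small variance?}
\]

This paper gives a short answer, and with it a simpler proof of their theorem.

\begin{theorem}[{\cite[Theorem~1.1]{CGW26a}}]
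\label{thm:main}
For all $d\ge2$ and $\varepsilon>0$, some estimator takes
\[
\Theta\!\left(\frac{d^2}{\varepsilon\log^2(d)(1+\varepsilon\log^2(d))}+\frac{\log^2(d)}{\varepsilon^2}\right)
\]
samples of an arbitrary $d$-dimensional state $\rho$ and, with probability at least $2/3$, returns a number within $\varepsilon$ of $\Ent(\rho)$.
\end{theorem}

As in \cite{CGW26a}, the theorem asserts that this many samples suffice. The matching lower bound is a separate result \cite[Theorem~5.3]{Wan26}, which we neither use nor reprove. Table~\ref{tab:history} lists the bounds.

\begin{table}[!htp]
\centering
\caption{Bounds on the number of samples needed to estimate $\Ent(\rho)$.}
\label{tab:history}
\begin{tabular}{ccc}
\toprule
Type & Samples & References\\
\midrule
Upper & $O(d^2/\varepsilon^2)$ & \cite{AISW20}\\
\addlinespace
Upper & $O(d^2/\varepsilon+\log^2(d)/\varepsilon^2)$ & \cite{BMW16}\\
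\addlinespace
Upper & $O\!\left(\dfrac{d^2}{\varepsilon\log^2(d)(1+\varepsilon\log^2(d))}+\dfrac{\log^2(d)}{\varepsilon^2}\right)$ & \cite{CGW26a}; new proof here\\
\midrule
Lower & $\Omega(d^{2-c})$ for every constant $c>0$ & \cite{FOW26}\\
\addlinespace
Lower & $\Omega\!\left(\dfrac{d^2}{\varepsilon\log^2(d)(1+\varepsilon\log^2(d))}+\dfrac{\log^2(d)}{\varepsilon^2}\right)$ & \cite{Wan26}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique Overview}

\paragraph{Prior approaches.}
The only earlier proof of Theorem~\ref{thm:main} that we know is that of \cite{CGW26a}. It starts from the quantum Hoeffding decomposition \cite{GB10}, which writes the variance as a sum of norms of kernels on $j=1,2,\ldots$ registers. The kernels are computed by enumerating extensions of cycles and comparing with Dirichlet moments. Their norms are bounded using the Feynman-parameter identity and Stirling numbers. This requires weighted bounds on every derivative of $p$, with separate arguments for order one, order two, and higher orders.

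Two related works use the same framework. Bakshi, Singh, and Tan \cite{BST26} estimate the spectrum. They bound the variance of each Chebyshev moment by a quantum Efron--Stein decomposition and higher derivatives. The trace distance estimator of \cite{CGW26b} reuses the kernel formula and cycle bound of \cite{CGW26a}, and also expands Taylor coefficients into ordered matrix products. We too treat one Chebyshev polynomial at a time and expand into matrix products, but we never compute a kernel.

\paragraph{The polynomial estimator.}
We keep the estimator of \cite{CGW26a}, whose polynomial comes from \cite{WBS14}, and make one change: the number of samples is Poisson with mean $n$. Let $\widehat F_p$ be the resulting unbiased estimate of $\tr p(\rho)$, and let $Z$ be a $d\times d$ matrix of independent standard complex Gaussians. Completing a square in a Gaussian integral shows that
\[
\E[\widehat F_p^{\,2}]=\E\abs{\tr p(M)}^2,
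\qquad M=\rho+\frac{\sqrt\rho\,Z}{\sqrt n}.
\]
The Gaussian Poincar\'e inequality then gives
\[
\Var[\widehat F_p]\le\frac1n\E\norm{p'(M)\sqrt\rho}_\F^2.
\]
These two formulas replace both the Hoeffding decomposition and the computation of its kernels.

\paragraph{Bound the variance by a resolvent expansion.}
The derivative $p'$ is a combination of the polynomials $u_k(1-\cos\theta)=\sin(k\theta)/\sin\theta$, with coefficients $O(k^{-2})$. Their generating function is a resolvent, so $u_k(M)\sqrt\rho$ expands into products of $Z$ and the matrices $W_m=u_m(\rho)\sqrt\rho$. In a product containing $j$ copies of $Z$, each factor $W_mZ$ multiplies the $L^2$ norm by at most $\norm{W_m}_\F+j$. The two trivial bounds on $\sin(m\theta)$ give
\[
\norm{W_m}_\F\le\min\{\sqrt d,m\}.
\]
This minimum explains every term of Theorem~\ref{thm:main}. Its two branches give the regimes $\varepsilon\log^2(d)\le1$ and $\varepsilon\log^2(d)\ge1$, and the sum $\sum_k\min\{\sqrt d,k\}/k^2=O(\log(d))$ gives the term $\log^2(d)/\varepsilon^2$.

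\paragraph{Origin of the tools.}
Poisson sampling is standard in classical entropy estimation \cite{JVHW15,WY16}; see \cite{Tsa21} for quantum states. Second moments of classical unbiased polynomial estimators, with and without Poisson sampling, are computed in \cite[Section~4]{CDKS18}. Our second-moment identity is a coherent-state calculation \cite{Gla63} in Bargmann's space of holomorphic functions \cite{Bar61}. The bound on multiplication by $W_mZ$ adapts the usual $L^2$ estimate for the Gaussian divergence \cite[Section~1.3]{Nua06}; see \cite{BKN26} for creation operators in matrix concentration. Our contribution is to combine these tools into a variance bound. Everything we need from them is proved below.

\section{Preliminaries}
\label{sec:preliminaries}

Logarithms are natural, $[m]=\{1,\ldots,m\}$, and $\norm{X}_\F^2=\tr(X^\dagger X)$. Throughout, $\rho$ is a fixed state of dimension $d\ge2$, and matrices are written in an eigenbasis of $\rho$.

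\subsection{The entropy polynomial}

With the Chebyshev polynomials $T_k(\cos\theta)=\cos(k\theta)$, put
\[
q_k(x)=1-T_k(1-x),\qquad u_k(x)=q_k'(x)/k\qquad(k\ge1).
\]
For $K\ge2$, the polynomial of \cite{WBS14,CGW26a} is
\begin{equation}
p_K=\sum_{k=1}^K\beta_kq_k,\qquad
\beta_1=\log2-\frac32,\qquad
\beta_k=\frac{2}{k(k^2-1)}\quad(k\ge2).
\label{eq:pK}
\end{equation}
Note that $p_K(0)=0$ and $\abs{\beta_k}\le3/k^3$.

\begin{lemma}[Entropy polynomial]
\label{lem:polynomial}
For $0\le x\le1$,
\begin{align}
\abs{p_K(x)+x\log x}&\le2/K^2,\label{eq:approx}\\
\sqrt x\,\abs{u_k(x)}&\le\min\{1,k\sqrt x\}.\label{eq:sine}
\end{align}
Moreover, as formal power series in $t$,
\begin{equation}
\sum_{k\ge1}u_k(x)t^k=\frac{t}{(1-t)^2+2tx}.
\label{eq:generating}
\end{equation}
\end{lemma}

These facts are standard; Appendix~\ref{app:polynomial} proves them in a few lines.

\subsection{Permutation observables}

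Fix a positive integer $n$ and a real polynomial $p(x)=\sum_{k=1}^Ka_kx^k$. On $m\ge0$ registers, define
\begin{equation}
G_{p,m}=\sum_{k=1}^K\frac{a_k}{n^k}
\sum_{\substack{i_1,\ldots,i_k\in[m]\\\text{distinct}}}U_{(i_1\,\cdots\,i_k)},
\label{eq:G}
\end{equation}
where $U_{(i_1\,\cdots\,i_k)}$ cyclically permutes the listed registers. Reversing a tuple gives the adjoint operator, so $G_{p,m}$ is Hermitian. It also commutes with all permutations of the registers.

Draw $N\sim\operatorname{Poisson}(n)$, measure $G_{p,N}$ on $\rho^{\otimes N}$, and call the outcome $\widehat F_p$. It is bounded by a polynomial in $N$, so its moments are finite.

\begin{proposition}[Unbiasedness]
\label{prop:unbiased}
For every complex $d\times d$ matrix $X$,
\begin{equation}
\sum_{m\ge0}\frac{n^m}{m!}\tr(G_{p,m}X^{\otimes m})=e^{n\tr X}\tr p(X).
\label{eq:poisson}
\end{equation}
In particular, $\E[\widehat F_p]=\tr p(\rho)$.
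\end{proposition}

\begin{proof}
For $k\le m$, the inner sum in \eqref{eq:G} has $m!/(m-k)!$ terms. By the cyclic-shift identity (cf.\ \cite{EAO02}), each has trace $\tr(X^k)(\tr X)^{m-k}$ against $X^{\otimes m}$. The left side of \eqref{eq:poisson} is therefore
\[
\sum_{k=1}^Ka_k\tr(X^k)\sum_{m\ge k}\frac{(n\tr X)^{m-k}}{(m-k)!}=e^{n\tr X}\tr p(X).
\]
For the last claim, take $X=\rho$ and divide by $e^n$.
\end{proof}

\section{The estimator}
\label{sec:estimator}

Algorithm~\ref{alg:estimator} performs this measurement for $p=p_K$ within a fixed budget of samples.

\begin{algorithm}[H]
\caption{Entropy estimator with Poisson sampling}
\label{alg:estimator}
\begin{algorithmic}[1]
\Require Integers $n\ge1$ and $K\ge2$, and $5n$ samples of $\rho$.
\State Draw $N\sim\operatorname{Poisson}(n)$.
\State If $N>5n$, return $0$.
\State Otherwise, return the outcome of measuring $G_{p_K,N}$ on the first $N$ samples.
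\end{algorithmic}
\end{algorithm}

Unless $N>5n$, the output is $\widehat S\coloneqq\widehat F_{p_K}$, so it is enough to analyze $\widehat S$.

\begin{proposition}[Bias]
\label{prop:bias}
$\abs{\E[\widehat S]-\Ent(\rho)}\le2d/K^2$.
\end{proposition}

\begin{proof}
Use Proposition~\ref{prop:unbiased} and sum \eqref{eq:approx} over the spectrum of $\rho$.
\end{proof}

The variance is governed by the parameter
\begin{equation}
\eta=\min\bigl\{\sqrt{d/n},\ n^{-1/4}\bigr\}.
\label{eq:eta}
\end{equation}

\begin{proposition}[Variance]
\label{prop:variance}
If $n\ge500K^2$, then, with a universal constant $C$,
\[
\sqrt{\Var[\widehat S]}\le\frac{C\log(d)}{\sqrt n}+\frac{8d}{n}\,e^{24K\eta}.
\]
\end{proposition}

\section{Variance analysis}
\label{sec:variance}

Section~\ref{sec:gaussian} replaces the measurement by a Gaussian perturbation of $\rho$. Section~\ref{sec:resolvent} bounds the effect of this perturbation on one polynomial $u_k$, and Section~\ref{sec:variance-proof} sums over $k$.

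\subsection{Reduction to a Gaussian matrix}
\label{sec:gaussian}

Let $Z$ be a random complex $d\times d$ matrix with density $\pi^{-d^2}e^{-\norm{Z}_\F^2}$. A \emph{polynomial in $Z$} always means a polynomial in the entries $Z_{ab}$, without their conjugates. Write $\partial_{ab}=\partial/\partial Z_{ab}$ and $\langle f,g\rangle=\E[\bar fg]$. For a scalar, vector, or matrix function $V$ of $Z$, write
\[
\norm{V}_\gamma^2=\E\norm{V(Z)}_\F^2.
\]
Integration in polar coordinates shows that the monomials $Z^\alpha=\prod_{a,b}Z_{ab}^{\alpha_{ab}}$ are orthogonal, with $\norm{Z^\alpha}_\gamma^2=\alpha!=\prod_{a,b}\alpha_{ab}!$. This has three consequences. For polynomials $f,g$ in $Z$, and for an operator $B$ on $m$ registers that commutes with their permutations,
\begin{gather}
\langle Z_{ab}f,g\rangle=\langle f,\partial_{ab}g\rangle,
\label{eq:adjoint}\\
\norm{f}_\gamma^2-\abs{f(0)}^2\le\sum_{a,b}\norm{\partial_{ab}f}_\gamma^2\le\deg(f)\,\norm{f}_\gamma^2,
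\label{eq:poincare}\\
\norm{\tr(BZ^{\otimes m})}_\gamma^2=m!\,\norm{B}_\F^2.
\label{eq:wick}
\end{gather}
Indeed, \eqref{eq:adjoint} is immediate on monomials. For $f=\sum_\alpha f_\alpha Z^\alpha$, the middle of \eqref{eq:poincare} equals $\sum_\alpha\abs{\alpha}\,\alpha!\,\abs{f_\alpha}^2$, where $\abs{\alpha}$ is the degree of $Z^\alpha$; this gives both inequalities. In \eqref{eq:wick}, each monomial $Z^\alpha$ of degree $m$ arises from $m!/\alpha!$ entries of $B$. By symmetry these entries have a common value $B_\alpha$, so both sides equal $\sum_\alpha(m!)^2\abs{B_\alpha}^2/\alpha!$.

From now on, put
\[
A=\sqrt\rho,\qquad M=\rho+AZ/\sqrt n.
\]
The matrix $M$ is not Hermitian, and it appears only in the analysis.

\begin{lemma}[Gaussian variance reduction]
\label{lem:gaussian}
For every real polynomial $p$ with $p(0)=0$,
\[
\E[\widehat F_p^{\,2}]=\norm{\tr p(M)}_\gamma^2
\qquad\text{and}\qquad
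\Var[\widehat F_p]\le\frac1n\norm{p'(M)A}_\gamma^2.
\]
\end{lemma}

\begin{proof}
Substituting $X=AZ/\sqrt n$ in \eqref{eq:poisson} gives
\[
\sum_{m\ge0}\frac{n^{m/2}}{m!}\tr\bigl(G_{p,m}A^{\otimes m}Z^{\otimes m}\bigr)
=e^{\sqrt n\tr(AZ)}\tr p(AZ/\sqrt n).
\]
We compute $\norm{\cdot}_\gamma^2$ of each side. The series converges in $L^2$, because the sum of the absolute values of its terms is at most $e^{\sqrt n\norm{Z}_\F}$ times a polynomial in $\norm{Z}_\F$. The terms are homogeneous of distinct degrees, hence orthogonal. By \eqref{eq:wick} with $B=G_{p,m}A^{\otimes m}$, the left side has squared norm
\[
\sum_{m\ge0}\frac{n^m}{m!}\tr\bigl(G_{p,m}^2\,\rho^{\otimes m}\bigr)=e^n\E[\widehat F_p^{\,2}].
\]
For the right side, use $\norm{A}_\F=1$ to complete the square:
\[
\abs[\big]{e^{\sqrt n\tr(AZ)}}^2\,e^{-\norm{Z}_\F^2}=e^n\,e^{-\norm{Z-\sqrt nA}_\F^2}.
\]
The change of variables $Z\mapsto Z+\sqrt nA$ turns $AZ/\sqrt n$ into $M$. So the right side has squared norm $e^n\norm{\tr p(M)}_\gamma^2$, which proves the identity.

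Now let $f(Z)=\tr p(M)$. Since $f(0)=\tr p(\rho)=\E[\widehat F_p]$, we have $\Var[\widehat F_p]=\norm{f}_\gamma^2-\abs{f(0)}^2$. By cyclicity of the trace, $\partial_{ab}f=(p'(M)A)_{ba}/\sqrt n$. The first inequality in \eqref{eq:poincare} finishes the proof.
\end{proof}

\subsection{Resolvent expansion and norm bound}
\label{sec:resolvent}

We first bound the cost of one Gaussian factor.

\begin{lemma}[One Gaussian factor]
\label{lem:factor}
Let $W$ be a fixed diagonal matrix with entries in $[-1,1]$, and let $V$ be a matrix of polynomials in $Z$ of degree at most $j$. Then
\[
\norm{WZV}_\gamma^2\le\bigl(\norm{W}_\F^2+j\bigr)\norm{V}_\gamma^2.
\]
\end{lemma}

\begin{proof}
It suffices to treat one column $v$ of $V$. Applying \eqref{eq:adjoint} twice gives
\[
\langle Z_{ab}v_b,Z_{ac}v_c\rangle
=\langle v_b,\partial_{ab}(Z_{ac}v_c)\rangle
=\delta_{bc}\norm{v_b}_\gamma^2+\langle\partial_{ac}v_b,\partial_{ab}v_c\rangle.
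\]
Summing over $b,c$ and using Cauchy--Schwarz, we get
\[
\norm{(Zv)_a}_\gamma^2\le\norm{v}_\gamma^2+\sum_{b,c}\norm{\partial_{ac}v_b}_\gamma^2.
\]
Multiply by $W_{aa}^2\le1$ and sum over $a$. The first term contributes $\norm{W}_\F^2\norm{v}_\gamma^2$. The second contributes at most $j\norm{v}_\gamma^2$, by the second inequality in \eqref{eq:poincare}.
\end{proof}

Write $s(y)=\min\{\sqrt d,y\}$ for $y>0$.

\begin{lemma}[One Chebyshev polynomial]
\label{lem:chebyshev}
If $k\ge1$ and $n\ge500k^2$, then
\[
\norm{u_k(M)A}_\gamma\le\tfrac43\,s(k)\,e^{24k\eta}.
\]
\end{lemma}

\begin{proof}
Let $W_m=u_m(\rho)A$. By \eqref{eq:sine} and $\tr\rho=1$, this diagonal matrix has entries in $[-1,1]$ and satisfies $\norm{W_m}_\F\le s(m)$.

By \eqref{eq:generating}, the formal series $R(X)=\sum_{m\ge1}u_m(X)t^m$ equals $t\bigl((1-t)^2I+2tX\bigr)^{-1}$. The resolvent identity therefore reads
\[
R(M)=R(\rho)-\frac{2}{\sqrt n}\,R(\rho)AZ\,R(M).
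\]
Iterate it, multiply on the right by $A$, and take the coefficient of $t^k$:
\begin{equation}
u_k(M)A=\sum_{j=0}^{k-1}\left(-\frac2{\sqrt n}\right)^{j}
\sum_{\substack{m_1+\cdots+m_{j+1}=k\\m_1,\ldots,m_{j+1}\ge1}}
(W_{m_1}Z)\cdots(W_{m_j}Z)\,W_{m_{j+1}}.
\label{eq:expansion}
\end{equation}
It suffices to show that the $j$th term has norm at most $4^{-j}s(k)e^{24k\eta}$. For $j=0$ the term is $W_k$, and the bound holds.

Let $j\ge1$ and $y=k/j$. By $j$ applications of Lemma~\ref{lem:factor}, each product in \eqref{eq:expansion} has norm at most
\[
s(k)\prod_{i=1}^j\bigl(s(m_i)+j\bigr)\le s(k)\bigl(s(y)+j\bigr)^j.
\]
The inequality is AM--GM: the average of $s(m_1),\ldots,s(m_j)$ is at most $\sqrt d$ and at most $y$. There are $\binom{k-1}{j}\le(ey)^j$ products, so the $j$th term has norm at most
\[
s(k)\left(\frac{2ek}{\sqrt n}+\frac{2e\,y\,s(y)}{\sqrt n}\right)^{j}.
\]
Here $2ek/\sqrt n\le1/4$ because $n\ge500k^2$. Also, whichever value $\eta$ takes in \eqref{eq:eta},
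\[
\frac{y\,s(y)}{\sqrt n}=\min\Bigl\{y\sqrt{d/n},\ (yn^{-1/4})^2\Bigr\}\le y\eta+(y\eta)^2.
\]
The base of the $j$th power is thus at most $\frac14\bigl(1+24y\eta+24(y\eta)^2\bigr)\le\frac14e^{24y\eta}$. Since $jy=k$, the required bound follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}
\label{sec:variance-proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
We have $p_K'=\sum_{k=1}^Kk\beta_ku_k$ and $\abs{k\beta_k}\le3/k^2$. Lemmas~\ref{lem:gaussian} and~\ref{lem:chebyshev} and the triangle inequality give
\[
\sqrt{\Var[\widehat S]}\le\frac4{\sqrt n}\sum_{k=1}^K\frac{s(k)}{k^2}\,e^{24k\eta}.
\]
We split the sum at $\sqrt{n/d}$ and use $\sum_{k>y}k^{-2}\le2/y$, which holds for every $y>0$. The terms with $k\le\sqrt{n/d}$ have $k\eta\le1$, so their sum is at most
\[
e^{24}\Biggl(\sum_{k\le\sqrt d}\frac1k+\sum_{k>\sqrt d}\frac{\sqrt d}{k^2}\Biggr)
\le e^{24}\bigl(3+\log(d)\bigr)=O(\log(d)).
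\]
The other terms sum to at most $\sqrt d\cdot2\sqrt{d/n}\cdot e^{24K\eta}$. Multiplying both bounds by $4/\sqrt n$ proves the proposition.
\end{proof}

\section{Proof of the main theorem}
\label{sec:main-proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=\log(d)$. Since $0\le\Ent(\rho)\le L$, the output $0$ is correct when $\varepsilon\ge L$. So assume $\varepsilon<L$, and run Algorithm~\ref{alg:estimator} with
\[
K=\left\lceil2\sqrt{d/\varepsilon}\right\rceil\le3\sqrt{d/\varepsilon},
\qquad
n=\left\lceil C_0\left(\frac{d^2}{\varepsilon L^2(1+\varepsilon L^2)}+\frac{L^2}{\varepsilon^2}\right)\right\rceil,
\]
where $C_0$ is a sufficiently large universal constant. The number of samples, $5n$, is as claimed. By Proposition~\ref{prop:bias}, the bias of $\widehat S$ is at most $\varepsilon/2$.

Let $C_1=\sup_{d\ge2}L^2(1+L^3)/\sqrt d$, which is finite. The two terms of $n$ give
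\begin{equation}
\frac{d^{3/2}}{n}\le\frac{C_1\varepsilon}{C_0},
\qquad
\frac{L}{\sqrt n}\le\frac{\varepsilon}{\sqrt{C_0}}.
\label{eq:n-large}
\end{equation}
In particular $K^2/n\le9C_1/C_0\le1/500$, so Proposition~\ref{prop:variance} applies. Its exponent is controlled by
\[
K\eta\le
\begin{cases}
K\sqrt{d/n}\le3(2/C_0)^{1/2}L,&\text{if }\varepsilon L^2\le1,\text{ since then }n\ge C_0d^2/(2\varepsilon L^2),\\[3pt]
Kn^{-1/4}\le3(2/C_0)^{1/4}L,&\text{if }\varepsilon L^2\ge1,\text{ since then }n\ge C_0d^2/(2\varepsilon^2L^4).
\end{cases}
\]
In both cases $e^{24K\eta}\le\sqrt d$ for large $C_0$. Together with \eqref{eq:n-large}, this yields
\[
\sqrt{\Var[\widehat S]}\le\frac{C\varepsilon}{\sqrt{C_0}}+\frac{8C_1\varepsilon}{C_0}\le\frac\varepsilon6.
\]
By Chebyshev's inequality and the bias bound, $\Pr[\abs{\widehat S-\Ent(\rho)}>\varepsilon]\le1/9$. By Markov's inequality, $\Pr[N>5n]\le1/5$. The algorithm therefore fails with probability at most $1/9+1/5<1/3$.
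\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{CGW26b}

\bibitem[AISW20]{AISW20}
J.~Acharya, I.~Issa, N.~V. Shende, and A.~B. Wagner.
Estimating quantum entropy.
\emph{IEEE Journal on Selected Areas in Information Theory}, 1(2):454--468, 2020.

\bibitem[Bar61]{Bar61}
V.~Bargmann.
On a Hilbert space of analytic functions and an associated integral transform, Part~I.
\emph{Communications on Pure and Applied Mathematics}, 14:187--214, 1961.

\bibitem[BKN+26]{BKN26}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang.
Matrix concentration and equivalent operators on Fock spaces.
arXiv:2610.01982, 2026.

\bibitem[BMW16]{BMW16}
M.~Bavarian, S.~Mehraban, and J.~Wright.
Learning entropy.
Manuscript, 2016.

\bibitem[BST26]{BST26}
A.~Bakshi, A.~V. Singh, and X.~Tan.
Optimal spectrum estimation.
arXiv:2609.30171, 2026.

\bibitem[CDKS18]{CDKS18}
C.~L. Canonne, I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
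Testing conditional independence of discrete distributions.
In \emph{STOC}, 2018. arXiv:1711.11560.

\bibitem[CGW26a]{CGW26a}
Z.~Chen, M.~Gao, and Q.~Wang.
Optimal von Neumann entropy estimation.
arXiv:2608.11151, 2026.

\bibitem[CGW26b]{CGW26b}
Z.~Chen, M.~Gao, and Q.~Wang.
Optimal trace distance estimation.
arXiv:2611.32530, 2026.

\bibitem[EAO+02]{EAO02}
A.~K. Ekert, C.~M. Alves, D.~K.~L. Oi, M.~Horodecki, P.~Horodecki, and L.~C. Kwek.
Direct estimations of linear and nonlinear functionals of a quantum state.
\emph{Physical Review Letters}, 88:217901, 2002.

\bibitem[FOW26]{FOW26}
M.~Fanizza, R.~O'Donnell, and C.~Wadhwa.
Spectrum estimation is almost as hard as tomography.
arXiv:2607.29680, 2026.

\bibitem[GB10]{GB10}
M.~Gu\c{t}\u{a} and C.~Butucea.
Quantum $U$-statistics.
\emph{Journal of Mathematical Physics}, 51:102202, 2010.

\bibitem[Gla63]{Gla63}
R.~J. Glauber.
Coherent and incoherent states of the radiation field.
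\emph{Physical Review}, 131:2766--2788, 1963.

\bibitem[JVHW15]{JVHW15}
J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman.
Minimax estimation of functionals of discrete distributions.
\emph{IEEE Transactions on Information Theory}, 61(5):2835--2885, 2015.

\bibitem[Nua06]{Nua06}
D.~Nualart.
\emph{The Malliavin Calculus and Related Topics}.
Springer, second edition, 2006.

\bibitem[OW17]{OW17}
R.~O'Donnell and J.~Wright.
Efficient quantum tomography II.
In \emph{STOC}, 2017.

\bibitem[Tsa21]{Tsa21}
M.~Tsang.
Poisson quantum information.
\emph{Quantum}, 5:527, 2021.

\bibitem[Wan26]{Wan26}
Q.~Wang.
A unified complexity framework for quantum property testing.
arXiv:2608.02600, 2026.

\bibitem[WBS14]{WBS14}
T.~P. Wihler, B.~Bessire, and A.~Stefanov.
Computing the entropy of a large matrix.
\emph{Journal of Physics A}, 47:245201, 2014.

\bibitem[WY16]{WY16}
Y.~Wu and P.~Yang.
Minimax rates of entropy estimation on large alphabets via best polynomial approximation.
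\emph{IEEE Transactions on Information Theory}, 62(6):3702--3720, 2016.

\end{thebibliography}

\appendix

\section{Proof of the entropy-polynomial bounds}
\label{app:polynomial}

\begin{proof}[Proof of Lemma~\ref{lem:polynomial}]
Both inequalities are trivial at $x=0$. Write $x=1-\cos\theta$ with $0<\theta\le\pi/2$, and set $q_0=u_0=0$. Then
\[
q_k(x)=1-\cos(k\theta),\qquad u_k(x)=\frac{\sin(k\theta)}{\sin\theta}.
\]
The bounds $\abs{\sin(k\theta)}\le\min\{1,k\sin\theta\}$ and $\sin^2\theta=x(2-x)\ge x$ give \eqref{eq:sine}. The addition formula gives the polynomial identity $u_{k+1}=2(1-x)u_k-u_{k-1}$, with $u_1=1$, which is equivalent to \eqref{eq:generating}.

For \eqref{eq:approx}, start from the Fourier series
\[
-\log(2x)=-2\log\abs{1-e^{i\theta}}=2\sum_{k\ge1}\frac{\cos(k\theta)}{k}.
\]
Multiply by $x$ and use $2x\cos(k\theta)=q_{k-1}(x)-2q_k(x)+q_{k+1}(x)$:
\[
-x\log(2x)=\sum_{k\ge1}\frac{q_{k-1}(x)-2q_k(x)+q_{k+1}(x)}{k}
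=-\frac32q_1(x)+\sum_{k\ge2}\beta_kq_k(x).
\]
The regrouping is valid because $0\le q_k(x)\le2$, so the boundary terms of the partial sums tend to zero. Since $q_1(x)=x$, we obtain $-x\log x=\sum_{k\ge1}\beta_kq_k(x)$. Hence
\[
\abs{p_K(x)+x\log x}\le2\sum_{k>K}\left(\frac1{k(k-1)}-\frac1{k(k+1)}\right)=\frac{2}{K(K+1)}\le\frac2{K^2}.
\qedhere
\]
\end{proof}

\end{document}
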